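# Distributed order estimation for continuous-time stochastic systems with linear feedback under minimal excitation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns a sensor network that observes a continuous-time ARX system with unknown order and parameters, driven by independent Wiener noises. Each input is a deterministic reference plus linear time-invariant feedback known to its sensor. Stability is not required, provided every exponentially unstable loop has a subexponential reference or shares its controller with another sensor. We give a distributed algorithm whose order and parameter estimates converge almost surely whenever the smallest eigenvalues of the network information matrices of the candidate models diverge, however slowly. It needs neither an order bound nor an excitation rate. If this divergence fails, no order estimator is consistent for all plants. An example shows that the proviso on unstable loops cannot be dropped. For the algorithm of Zhu, Liu and Hu, with known order bounds and linearly growing diffusion instants, we also show that the regressor energy of such loops can be replaced by $t$ in the excitation condition.

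**Keywords** Stochastic differential equations · Sensor networks · Distributed order estimation · Minimal excitation · Unstable systems

## 1 Introduction

Sensors that exchange data with their neighbors can identify a system that none of them could identify alone. When the order of the system is unknown, it must be estimated together with the parameters. A basic question is how much excitation this task requires.

For stochastic regressors, the standard answer goes back to Lai and Wei [2]: the smallest eigenvalue $\lambda_{\min}$ of the information matrix should dominate the logarithm of the regressor energy $R$. Chen and Guo [3] estimated orders under conditions of this type, and Huang and Guo [4] considered unknown order bounds. Xie, Zhang and Guo [5] carried the least squares theory over to networks. Gan and Liu [6] treated distributed order estimation in discrete time, with and without order bounds, using penalties matched to the growth of the excitation. Recent work on models of growing dimension [7, 8] also uses conditions of Lai–Wei type.

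In continuous time, Zhu and Liu [9] analyzed diffusion least squares. Zhu, Liu and Hu [1, Theorems 5 and 6] then proved strong consistency of a distributed order estimator with penalty $(p+q)\xi(t)$. They need known order bounds and a function $\xi$, supplied by the user, such that
$$\log R(t)/\xi(t)\to0,\qquad \xi(t)/\lambda_{\min}(t)\to0 .\tag{1}$$
This excludes slowly accumulating information. It also excludes a plant as simple as one with poles $\pm1$, whatever its input (Example 1).

More is known in two special cases. For deterministic regressors of known dimension, $\lambda_{\min}\to\infty$ suffices [10]. Autoregressions with unstable roots have their own theory [11–14], in which repeated explosive modes can make least squares inconsistent [13, 15, 16]. Neither theory covers an autoregression driven by an arbitrary input, which may resonate with an unstable pole.

We study inputs formed from a reference and linear time-invariant feedback, including arbitrary deterministic open-loop inputs. Each exponentially unstable loop must have a subexponential reference or share its controller with another sensor. The results are as follows.

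- Condition (1) is replaced by $\lambda_{\min}\to\infty$ for each candidate model, and both $\xi$ and the order bounds are removed (Theorem 8).
- Without this divergence, no order estimator, even a centralized one, is consistent for all plants (Theorem 9).
- For the algorithm of [1] itself, with linearly growing diffusion instants, $R(t)$ in (1) can be replaced by $t$ plus the energy of those sensors whose inputs lie outside our class (Theorem 10).

Theorem 8 does not cover nonlinear or adaptive feedback, which [1] allows. Theorem 10 does allow it, and keeps a logarithmic condition.

The main step is a noise bound that is unaffected by exponential or faster growth of the signals (Lemma 6). It rests on the fact that one scalar filter of the inputs is very unlikely to cancel an unstable noise mode at two sensors at once. With a single sensor such cancellation can happen, and it can defeat every estimator (Example 3).

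Section 2 describes the model and the algorithm. Section 3 contains the proofs, Section 4 gives examples, and Section 5 concludes.

## 2 Problem formulation

### 2.1 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, applied to polynomials through their coefficients, and $\|\cdot\|_{[0,t]}$ for the $L^2[0,t]$ norm. The Moore–Penrose inverse is denoted by $\dagger$. The network has $N\ge1$ sensors and a row-stochastic weight matrix $\mathcal A=(a_{ij})$. At each diffusion instant $t_k$, where $t_k\to\infty$, sensor $i$ may replace a stored quantity $x_i$ by $\sum_ja_{ij}x_j$.

Let $Sx(t)=\int_0^tx$. For a rational function $g$ regular at $0$, the operator $g(S)$ is well defined on each $L^2[0,t]$ and commutes with convolution. It multiplies Laplace transforms by $g(1/s)$.

We use two standard facts. The first is the method of mixtures [17].

**Lemma 1** *Let $v$ be a Wiener process, $\psi$ an adapted, locally square integrable vector process, and $0\le w\le1$ a deterministic function. With probability at least $1-\varepsilon$, for all $x$,*
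$$\Big|x^T\!\!\int_0^t\! w\psi\,dv\Big|^2\le\Big(|x|^2+\int_0^t\! w(x^T\psi)^2\Big)\Big(\log\det\Big(I+\int_0^t\! w\psi\psi^T\Big)+2\log\frac1\varepsilon\Big).$$

*Proof* Put $M=\int w\psi\,dv$, so that $\langle M\rangle\le\int w\psi\psi^T$. Integrating the supermartingale $\exp(x^TM-\frac12x^T\langle M\rangle x)$ over $x\sim N(0,I)$ gives
$$\mathbb E\big[\det(I+\langle M\rangle)^{-1/2}\exp\big(\tfrac12M^T(I+\langle M\rangle)^{-1}M\big)\big]\le1 .$$
Apply the Markov and Cauchy–Schwarz inequalities. □

**Lemma 2** *Let $g$ be analytic near the half-plane $\operatorname{Re}s\ge\mu>0$, with $|g(s)|\le M|1+s|^k$ there. Suppose that $g(s)=O(|1+s|^ke^{-T\operatorname{Re}s})$ for large $\operatorname{Re}s$. Then $|g(s)|\le M|1+s|^ke^{-T(\operatorname{Re}s-\mu)}$ on the half-plane.*

*Proof* The function $e^{T(s-\mu)}g(s)/(1+s)^k$ is bounded on the half-plane and has modulus at most $M$ on its boundary. Apply the Phragmén–Lindelöf principle. □

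The Laplace transform of a signal of exponential order that vanishes on $[0,T]$ is $O(e^{-T\operatorname{Re}s})$ for large $\operatorname{Re}s$. This is how Lemma 2 will be applied.

### 2.2 The model and the algorithm

As in [1], sensor $i$ observes
$$dy_i=\big(a(S)y_i+b(S)u_i\big)dt+dv_i,\qquad y_i(0)=0.\tag{2}$$
Here $a(z)=\sum_{k=1}^{\bar p}a_kz^{k-1}$, $b(z)=\sum_{k=1}^{\bar q}b_kz^{k-1}$, and the $v_i$ are independent standard Wiener processes.

Let $L(p,q)\cong\mathbb R^{p+q}$ be the space of pairs of polynomials $\delta=(\alpha,\beta)$ with $\deg\alpha<p$ and $\deg\beta<q$. The order $(\bar p,\bar q)$ is the smallest pair with $\theta=(a,b)\in L(\bar p,\bar q)$. It lies in a set $\mathcal I$, which is either all pairs of nonnegative integers or a known rectangle $\{p\le U_p,\ q\le U_q\}$. Put
$$\phi_i(t;p,q)=(y_i,\dots,S^{p-1}y_i,u_i,\dots,S^{q-1}u_i)^T,\qquad f_i^\delta=\delta^T\phi_i=\alpha(S)y_i+\beta(S)u_i .$$

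We consider inputs
$$u_i=K_i(S)y_i+r_i,\qquad K_i=\kappa_i/\nu_i,\tag{3}$$
where $\kappa_i,\nu_i$ are coprime polynomials, $\nu_i(0)=1$, and the reference $r_i$ is deterministic and locally square integrable. Sensor $i$ knows $K_i$. Open loop means $K_i=0$. Define
$$c_i=(1-za)\nu_i-zb\kappa_i,\qquad \pi_i^\delta=\alpha\nu_i+\beta\kappa_i,\qquad h_i^\delta=\beta+zb\,\pi_i^\delta/c_i .$$
Solving (2) and (3) gives
$$y_i=(\nu_i/c_i)(S)\big(Sb(S)r_i+v_i\big),\qquad f_i^\delta=(\pi_i^\delta/c_i)(S)v_i+h_i^\delta(S)r_i.\tag{4}$$
Loop $i$ is called *explosive* if $c_i$ has a root with positive real part.

By (4), a direction $\delta$ with some $\pi_i^\delta\ne0$ is excited by the noise. In all other directions the regressors are deterministic. The algorithm estimates directions of the first kind from the whole record. It estimates the others from an earlier record, short enough that the first error has little effect on it.

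Let $m$ be such that $\mathcal A^m$ has positive entries. Choose deterministic increasing times $T_n\ge n$ with at least $m$ diffusion instants in each interval $[T_n,T_{n+1})$. Set $d_n=\lfloor(\log T_n)^{1/3}\rfloor$ and $\mathcal I_n=\{(p,q)\in\mathcal I:p,q\le d_n\}$.

**Algorithm 1** (at sensor $i$, for $n=1,2,\dots$)

*Step 1 (Diffusion).* Each sensor $j$ computes, on $L(d_n,d_n)$, its two integrals below and the matrix $\Pi^{(j)}$ of the quadratic form $\delta\mapsto|\pi_j^\delta|^2$. After $m$ diffusion steps, sensor $i$ holds and stores
$$G_n=\sum_jw_j\int_0^{T_n}\!\phi_j\phi_j^Tdt,\quad Y_n=\sum_jw_j\int_0^{T_n}\!\phi_j\,dy_j,\quad \Pi=\sum_jw_j\Pi^{(j)},$$
where $w_j=(\mathcal A^m)_{ij}$.

*Step 2 (Parameter estimation).* For each $(p,q)\in\mathcal I_n$, restrict these quantities to $L(p,q)$. Let $P$ be the orthogonal projection onto $\ker\Pi$, and put
$$\hat\theta_n=(I+G_n)^{-1}Y_n,\qquad \Gamma_l=P(I+PG_lP)^{-1}P,\qquad\gamma_l=\operatorname{tr}\Gamma_l .$$
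Let $l=l_n(p,q)$ be the largest $l\le n$ with $(p,q)\in\mathcal I_l$ and
$$\|(I-\Gamma_lG_l)(\Pi^\dagger)^{1/2}\|\le T_n^{1/8}.\tag{5}$$
Define
$$\check\theta_n(p,q)=(I-P)\hat\theta_n+\Gamma_l\big(Y_l-G_l(I-P)\hat\theta_n\big),\qquad \rho_n(p,q)=T_n^{-1/8}+(1+p+q)^2\gamma_l^{1/4}.$$
If there is no such $l$, set $\check\theta_n=\hat\theta_n$ and $\rho_n=\infty$.

*Step 3 (Order estimation).* Call $(p,q)\in\mathcal I_n$ admissible if
$$\operatorname{dist}\big(\check\theta_n(p',q'),L(p,q)\big)\le\rho_n(p',q')$$
for every $(p',q')\in\mathcal I_n$ with $p'\ge p$ and $q'\ge q$. Let $(p_n,q_n)$ be an admissible pair with the least $p+q$.

*Output:* $(p_n,q_n)$ and $\check\theta_n(p_n,q_n)$.

The largest element of $\mathcal I_n$ is always admissible. Selecting the first model that is not rejected is a classical device; see, for example, [18].

## 3 Convergence analysis

**Assumption 1** All entries of $\mathcal A^m$ are positive. We denote the least of them by $w_*$.

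A strongly connected digraph with self-loops satisfies this for any $m$ at least its diameter.

**Assumption 2** The inputs have the form (3). If loop $i$ is explosive, then at least one of the following holds:

(a) $K_j=K_i$ for some $j\ne i$;

(b) $\int_0^\infty e^{-\mu t}|r_i(t)|\,dt<\infty$ for every $\mu>0$.

**Assumption 3** (Minimal cooperative excitation) For every $(p,q)\in\mathcal I$,
$$\lambda_{\min}(t;p,q):=\lambda_{\min}\Big(\sum_j\int_0^t\phi_j(x;p,q)\phi_j^T(x;p,q)\,dx\Big)\to\infty\quad\text{a.s.}$$
By convention, $\lambda_{\min}(t;0,0)=\infty$.

**Remark 1** Assumption 2 holds for every plant if the references are polynomially bounded. It also holds for every plant and all references in open loop with $N\ge2$. Random references independent of the noises are covered by conditioning on them.

In Lemmas 3, 5 and 6, $\tau\in(0,1]$ is fixed, $t$ is large, and $1\le d\le(\log t)^{1/3}$. Constants may depend on the system, its inputs, $\tau$ and $w_*$. They do not depend on $t$, $d$, $\delta$ or the weights. Note that $e^{Cd^2}=t^{o(1)}$.

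We need some notation for a single loop, whose index we omit. Let $\ell=d+n_0$, where $n_0$ exceeds the degrees of all $\kappa_j,\nu_j,c_j$. For a polynomial $\pi$ of degree less than $\ell$, put
$$\pi^*(s)=s^{\ell-1}\pi(1/s),\qquad c^*(s)=s^\ell c(1/s),\qquad R_\pi=\pi^*/c^* .$$
Let $k_\pi$ be the inverse Laplace transform of $R_\pi$. Then
$$X_\pi(x):=(\pi/c)(S)v(x)=\int_0^xk_\pi(x-x')\,dv(x').$$

The polynomial $c^*$ is monic, and its nonzero roots do not depend on $d$. Let $\Lambda$ be the set of its roots with positive real part. Write the principal part of $R_\pi$ at $\lambda\in\Lambda$ as $\sum_k\eta_{\lambda,k}(\pi)(s-\lambda)^{-k}$, and let $\eta(\pi)$ be the vector of all these coefficients. Set
$$k_\pi^+(x)=\sum_{\lambda\in\Lambda}\sum_k\eta_{\lambda,k}(\pi)\frac{x^{k-1}e^{\lambda x}}{(k-1)!}\quad(x\in\mathbb R),\qquad k_\pi^-=k_\pi-k_\pi^+ .$$
For $x\ge0$ we have
$$|k_\pi(x)|\le C^d|\pi|e^{Cx},\qquad|k_\pi^-(x)|\le C^d|\pi|(1+x)^\ell.\tag{6}$$
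For the first bound, integrate $R_\pi(s)e^{sx}$ over a fixed large circle. For the second, use circles of radius $1/(C(1+x))$ around the roots of $c^*$ outside $\Lambda$.

Finally, $\mathcal F=\{h^\delta(S)r:\delta\in L(d,d)\}$ is a deterministic space of dimension at most $2d$.

The first lemma says that no reference can cancel the excitation supplied by the noise. Its proof is a block small-ball argument in the spirit of [19].

**Lemma 3** *For inputs (3), with probability $1-O(t^{-3})$,*
$$\|f_j^\delta\|^2_{[0,\tau t]}\ge e^{-Cd^2}\,t\,|\pi_j^\delta|^2\qquad\text{for all }j\text{ and all }\delta\in L(d,d).$$

*Proof* Fix a loop, let $n=\lfloor\tau t\rfloor$, and take norms on $[0,n]$ unless otherwise stated. First fix $\pi=\sum\pi_kz^k$ with $|\pi|=1$, and fix $g\in\mathcal F$.

Let $\mathcal T$ be convolution with $k_\pi$ on $L^2[0,1]$. It maps the fixed function $c(S)1$ to $\sum\pi_kx^{k+1}/(k+1)!$. By expansion in Legendre polynomials, a polynomial of degree at most $\ell$ has $L^2[0,1]$ norm at least $C^{-\ell}$ times its coefficient norm. Hence there is a unit vector $\psi\in L^2[0,1]$ with $\|\mathcal T^*\psi\|_{[0,1]}\ge\sigma:=e^{-Cd^2}$.

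Put $\zeta_k=\int_0^1\psi(x)(X_\pi+g)(k+x)\,dx$ for $0\le k<n$. Given the past at time $k$, the variable $\zeta_k$ is Gaussian with variance $\|\mathcal T^*\psi\|_{[0,1]}^2$. So the joint density of the $\zeta_k$ is at most $\sigma^{-n}$. Bessel's inequality and the volume of an $n$-dimensional ball give
$$\mathbb P\big(\|X_\pi+g\|^2\le9\varepsilon n\big)\le(C\varepsilon/\sigma^2)^{n/2}.\tag{7}$$

By (6) and Markov's inequality, outside an event of probability $e^{-n}$ we have $\|X_\pi\|\le e^{C_1n}|\pi|$ for all $\pi$. Suppose that this holds, and that $\|X_\pi+g\|^2<\varepsilon n$ for some unit $\pi$, some $g\in\mathcal F$ and $\varepsilon\le1$. Then $\|g\|\le2e^{C_1n}$.

Take a $\sqrt\varepsilon e^{-C_1n}$-net of the unit sphere of polynomials and a $\sqrt\varepsilon$-net of the ball of radius $2e^{C_1n}$ in $\mathcal F$. Some pair from these nets satisfies the event in (7). Since $\ell+2d\le n/2$, the number of pairs is at most
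$$(5e^{C_1n}/\sqrt\varepsilon)^{\ell+2d}\le e^{Cdn}\varepsilon^{-n/4}.$$
The union bound is $(e^{Cd}\varepsilon^{1/4}/\sigma)^n$. This is at most $e^{-n}$ for $\varepsilon=e^{-C_2d^2}$ with $C_2$ large. The claim follows from (4) by homogeneity. □

Call $\delta=(\alpha,\beta)$ *silent* if $\pi_j^\delta=0$ and $\beta(S)r_j\in L^2(0,\infty)$ for every $j$. This property does not involve $\theta$.

**Lemma 4** *For inputs (3), Assumption 3 holds if and only if no $L(p,q)$ with $(p,q)\in\mathcal I$ contains a nonzero silent element.*

*Proof* If $\delta\neq0$ is silent, then $f_j^\delta=\beta(S)r_j\in L^2(0,\infty)$, so $\lambda_{\min}$ is bounded.

Conversely, suppose that $\lambda_{\min}(t;p,q)\le M$ for all $t$ on some path. The sets $\{|\delta|=1:\sum_j\|f_j^\delta\|^2_{[0,t]}\le M\}$ are nested, compact and nonempty, so they have a common point $\delta$. Apply Lemma 3 at integer times together with the Borel–Cantelli lemma. Outside a null set, this forces $\pi_j^\delta=0$ for all $j$. Hence $\delta$ is silent. □

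**Remark 2** Suppose that two sensors use different controllers. Then the $\pi_j^\delta$ all vanish only for $\delta=0$, so Assumption 3 holds even with zero references, as in classical closed-loop identification [20]. In fact Lemma 3 gives $\liminf\lambda_{\min}(t;p,q)/t>0$. In open loop, Assumption 3 says that $\sum_j\int_0^\infty(\beta(S)r_j)^2=\infty$ for every nonzero polynomial $\beta$ of allowed degree. A step input at one sensor suffices.

The next lemma shows that a regressor combination of moderate size contains almost none of the unstable noise modes. The convolution identity in its proof is the cross relation of blind channel identification [21]. Here we apply it to two independent copies of the noise.

**Lemma 5** *Under Assumption 2, let loop $i$ be explosive. With probability $1-O(t^{-3})$,*
$$|\eta(\pi_i^\delta)|\le Ct^{-3}\Big(\sum_j\|f_j^\delta\|^2_{[0,\tau t]}\Big)^{1/2}\qquad\text{for all }\delta\in L(d,d).$$

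*Proof* In case (a), let $f^\delta,v,r$ be the two-component signals of loop $i$ and its partner. These two loops have the same $c$, $\pi^\delta$ and $h^\delta$. In case (b), let them be the scalar signals of loop $i$.

Fix $\lambda\in\Lambda$, and put $\mu=\operatorname{Re}\lambda/3$ and $t'=\tau t$. Let $\mathcal B$ be the event that $\sup_{[0,t]}|v|\le t$ and that some $\delta\in L(d,d)$, with $\pi=\pi^\delta$, satisfies
$$\|f^\delta\|_{[0,t']}<1,\qquad|\pi|<1,\qquad\max_k|\eta_{\lambda,k}(\pi)|>t^{-3}.$$
The event is measurable because $\delta$ may be taken rational. It suffices to prove $\mathbb P(\mathcal B)=O(t^{-3})$. Indeed, $\mathbb P(\sup_{[0,t]}|v|>t)$ is exponentially small, and Lemma 3 gives $|\pi^\delta|\le\|f^\delta\|_{[0,t']}$. The claim then follows by homogeneity and a union bound over $\Lambda$.

*Preparation.* On $\mathcal B$, define the entire functions
$$F(s)=\int_0^{t'}e^{-sx}f^\delta\,dx,\qquad V(s)=\int_0^{t'}e^{-sx}dv .$$
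For $\operatorname{Re}s\ge\mu$ we have $|F|\le C$, and integration by parts gives $|V|\le Ct|1+s|$. Hence
$$|c^*F-\pi^*V|\le t^2|1+s|^\ell\qquad(\operatorname{Re}s\ge\mu).\tag{8}$$

Let $\mathcal C$ be the circle $|s-\lambda|=t^{-20}$. On $\mathcal C$, Cauchy's estimates give the following:

- $|c^*|\ge t^{-C}$ and $V(s)=V(\lambda)+O(t^{-19})$;
- the regular part of $R_\pi$ at $\lambda$ has modulus at most $C^d\le t$;
- the principal part of $R_\pi$ at $\lambda$ has maximum modulus at least $t^{17}$.

For two polynomials of bounded degree, there is a point of $\mathcal C$ at which each attains a fixed fraction of its maximum on $\mathcal C$. This follows by rescaling and compactness. So, for any two polynomials $\pi,\pi'$ as in the definition of $\mathcal B$, there is $s_0\in\mathcal C$ with
$$|R_\pi(s_0)|\ge t^{16},\qquad|R_{\pi'}(s_0)|\ge t^{16}.\tag{9}$$

The real part of each component $V_j(\lambda)$ is Gaussian with variance bounded below. Thus, without any conditioning on $\mathcal B$,
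$$\sup_{x\in\mathbb C}\mathbb P(|V_j(\lambda)-x|\le\varepsilon)\le C\varepsilon.\tag{10}$$

*Case (a).* Take an independent copy $v'$ of $v$, keep the same references, and mark the corresponding objects by primes. On $\mathcal B\cap\mathcal B'$ choose witnesses $\delta$ and $\delta'$. Define, on $[0,\infty)$,
$$z=f^\delta1_{[0,t']}-k_\pi*(1_{[0,t']}dv),$$
and define $z'$ likewise. The transform of $z$ is $Z=F-R_\pi V$.

By (4), $z=h^\delta(S)r$ and $z'=h^{\delta'}(S)r$ on $[0,t']$. Therefore, on $[0,t']$,
$$z_1*z_2'-z_2*z_1'=(h^\delta h^{\delta'})(S)(r_1*r_2-r_2*r_1)=0 .$$
The transform of the left side is $\det(Z,Z')$. By (8), the entire function $\det(c^*Z,c^*Z')$ is bounded by $t^4|1+s|^{2\ell}$ on $\operatorname{Re}s\ge\mu$. Lemma 2 yields
$$|\det(Z,Z')|\le t^Ce^{-\mu t'}\quad\text{on }\mathcal C .$$

At the point $s_0$ of (9), we have $-Z/R_\pi=V(\lambda)+O(t^{-16})$, and the same holds for the primed quantities. Since $V(\lambda)$ and $V'(\lambda)$ are $O(t)$, it follows that
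$$|V_1(\lambda)V_2'(\lambda)-V_2(\lambda)V_1'(\lambda)|\le Ct^{-15}\quad\text{on }\mathcal B\cap\mathcal B'.$$
These four variables are independent. Apply (10) first to $V_2'$ and then, conditionally on the others, to $V_1$. This shows that the determinant has modulus at most $\varepsilon$ with probability at most $C\sqrt\varepsilon$. Hence $\mathbb P(\mathcal B)^2\le Ct^{-15/2}$.

*Case (b).* The transform $\hat r$ of $r$ is analytic on $\operatorname{Re}s>0$ and bounded on $\operatorname{Re}s\ge\mu$. If $r=0$, replace $\beta$ by $0$ in what follows. The signal
$$f^\delta1_{[0,t']}-k_\pi*(1_{[0,t']}dv)-h^\delta(S)r$$
vanishes on $[0,t']$. Its transform is
$$Z=F-R_\pi W-\beta(1/s)\hat r,\qquad W=V+b(1/s)\hat r.\tag{11}$$
As in (8), $|c^*Z|\le t^2(1+|\beta|)|1+s|^\ell$ on $\operatorname{Re}s\ge\mu$.

If $r\ne0$, fix a closed disc $\mathbb D\subset\{\operatorname{Re}s\ge2\mu\}$ that contains no zero of $\hat r$ or $c^*$. Lemma 2 gives
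$$|Z|\le t^C(1+|\beta|)e^{-\mu t'}\quad\text{on }\mathcal C\cup\mathbb D .$$
Cauchy's estimates and (11) then give
$$C^{-d}|\beta|\le\max_{\mathbb D}|\beta(1/s)\hat r(s)|\le t^2+t^C(1+|\beta|)e^{-\mu t'} .$$
Thus $|\beta|\le t^3$.

Now (11) gives $|R_\pi W|\le t^4$ on $\mathcal C$. By (9), $|W(s_0)|\le t^{-12}$, and so $|W(\lambda)|\le2t^{-12}$. Since $W(\lambda)-V(\lambda)$ is deterministic, (10) gives $\mathbb P(\mathcal B)=O(t^{-12})$. □

We can now bound the accumulated noise. For deterministic weights $w_j:[0,t]\to[0,1]$, put
$$\|f^\delta\|_w^2=\sum_j\int_0^tw_j(f_j^\delta)^2dx,\qquad H(\delta)=\delta^T\sum_j\int_0^tw_j\phi_j\,dv_j .$$
Rewriting an unstable mode in backward time, as we do below, is standard [11, 13, 15].

**Lemma 6** *Let Assumption 2 hold, and let $w_j\ge w_*$ on $[0,\tau t]$ for all $j$. With probability $1-O(t^{-3})$,*
$$|H(\delta)|\le Cd\sqrt{\log t}\;\|f^\delta\|_w\qquad\text{for all }\delta\in L(d,d).$$

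*Proof* It suffices to bound the term of one loop, whose index we omit. The symbol $\|f^\delta\|_w$ keeps its network meaning, and we write $|g|_w^2=\int_0^twg^2$ for the single loop. Decompose $X_\pi=X_\pi^-+E_\pi-B_\pi$, where
$$X_\pi^-=k_\pi^-*dv,\qquad E_\pi(x)=\int_0^tk_\pi^+(x-x')dv(x'),\qquad B_\pi(x)=\int_x^tk_\pi^+(x-x')dv(x').$$

Let $\mathcal F'$ be spanned by $\mathcal F$ and the real and imaginary parts of the functions $x^{k-1}e^{\lambda x}$ occurring in $k^+_\pi$. This space is deterministic, has dimension $O(d)$, and contains $E_\pi$. Define $\mathcal J(g)=\int_0^twg\,dv$ on a basis of $\mathcal F'$ and extend it linearly.

The kernel $k^+_\pi(x-x')$ is a finite sum of products of a function of $x$ and a function of $x'$. So Itô's product formula gives
$$\int_0^twX_\pi\,dv=\int_0^twX_\pi^-dv+\mathcal J(E_\pi)-Q_\pi,$$
where
$$Q_\pi=\int_0^t\!\int_0^xw(x')k_\pi^+(x'-x)\,dv(x')\,dv(x)+k_\pi^+(0)\int_0^tw\,dx .$$

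Both $B_\pi$ and $Q_\pi$ are linear in $\eta(\pi)$. Their kernels decay exponentially, so the coefficients of each $\eta_{\lambda,k}$ have second moments $O(t^2)$, using the $L^2[0,t]$ norm for $B_\pi$. Hence, outside an event of probability $O(t^{-4})$,
$$|Q_\pi|+\|B_\pi\|_{[0,t]}\le Ct^3|\eta(\pi)|\quad\text{for all }\pi .$$
These terms vanish if the loop is not explosive. For $\pi=\pi^\delta$, Lemmas 3 and 5 therefore give
$$|\pi|+|Q_\pi|+\|B_\pi\|_{[0,t]}\le C\|f^\delta\|_w.\tag{12}$$

Put $\Theta=t^{\ell+3}$. By (6) and Markov's inequality, outside an event of probability $t^{-3}$ we have $\sum_{k<\ell}\|X^-_{z^k}\|_{[0,t]}^2\le\Theta^2$. Take a $|\cdot|_w$-orthonormal basis $g_1,\dots,g_J$ of $\mathcal F'$ modulo null functions. Apply Lemma 1 with $\varepsilon=t^{-3}$ to the adapted process
$$\psi=(\Theta g_1,\dots,\Theta g_J,X^-_1,X^-_z,\dots,X^-_{z^{\ell-1}}).$$
The log-determinant is at most $Cd^2\log t$.

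For $g\in\mathcal F'$ we can write $g+X_\pi^-=x^T\psi$, with
$$|x|^2=\Theta^{-2}|g|_w^2+|\pi|^2\le2|g+X_\pi^-|_w^2+3|\pi|^2 .$$
Thus, simultaneously for all $g$ and $\pi$,
$$\Big|\mathcal J(g)+\int_0^twX_\pi^-dv\Big|\le Cd\sqrt{\log t}\,\big(|g+X_\pi^-|_w+|\pi|\big).$$
Choose $\pi=\pi^\delta$ and $g=h^\delta(S)r+E_\pi$. By (4), $g+X_\pi^-$ equals this loop's regressor combination plus $B_\pi$. The result now follows from (12). □

The directions in $\ker\Pi$ may be excited much more slowly than $\log t$, so they need a separate estimate. It uses the reverse martingale structure of fixed-design least squares [10]. In Algorithm 1, write $H_l=\sum_jw_j\int_0^{T_l}\phi_j\,dv_j$.

**Lemma 7** *Let the inputs have the form (3), and let Assumptions 1 and 3 hold. For each $(p,q)\in\mathcal I$, $\gamma_l\to0$. Almost surely, for all but finitely many triples $(p,q,l)$,*
$$|\Gamma_lH_l|+\|\Gamma_l\|\,|\theta|\le(1+p+q)^2\gamma_l^{1/4}.$$

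*Proof* Fix $(p,q)$ with $D=p+q\ge1$. By (4), $P\phi_j$ is deterministic, and hence so is $\Gamma_l$. Assumption 3 shows that $\gamma_l\le D$ decreases to zero.

Take Wiener processes $v_j'$ and a vector $\zeta\sim N(0,P)$, independent of each other and of $v$. Put
$$\tilde H_l=\zeta+\sum_j\int_0^{T_l}\sqrt{w_j}\,P\phi_j\,d\big(\sqrt{w_j}\,v_j+\sqrt{1-w_j}\,v_j'\big).$$
For $k\le l$ we have $\operatorname{Cov}(\tilde H_l,\tilde H_k)=P+PG_kP$. Consequently $\operatorname{Cov}(\Gamma_l\tilde H_l,\Gamma_k\tilde H_k)=\Gamma_l$. Each coordinate of $(\Gamma_l\tilde H_l)_l$ thus has the law of a Wiener process sampled at the corresponding diagonal entries of $\Gamma_l$.

Since $\Gamma_lH_l=\mathbb E[\Gamma_l\tilde H_l\mid v]$, the inequalities of Jensen and Doob give
$$\mathbb E\sup_{l\ge k}|\Gamma_lH_l|^2\le4\gamma_k .$$

For $j\ge0$, let $M_j(p,q)$ be the maximum of $|\Gamma_lH_l|^2/\gamma_l^{1/2}$ over the finitely many $l$ with $2^{-j-1}D<\gamma_l\le2^{-j}D$, or zero if there are none. Then $\mathbb EM_j\le C(2^{-j}D)^{1/2}$. There are $D+1$ pairs with a given $D$, so
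$$\mathbb E\sum_{p,q,j}\frac{M_j(p,q)}{(1+p+q)^4}<\infty .$$
Almost surely, only finitely many terms of this sum exceed $1/4$. Hence $|\Gamma_lH_l|\le\frac12(1+D)^2\gamma_l^{1/4}$ with finitely many exceptions. Indices with $\gamma_l=0$ satisfy this trivially.

Finally, $\|\Gamma_l\|\le\min(1,\gamma_l)$. So $\|\Gamma_l\||\theta|\le\frac12(1+D)^2\gamma_l^{1/4}$ for all $l$ when $D$ is large, and for all large $l$ for each remaining pair. □

We now state the main result.

**Theorem 8** *Under Assumptions 1–3, almost surely, at every sensor, Algorithm 1 gives $(p_n,q_n)=(\bar p,\bar q)$ for all large $n$, and $\check\theta_n(p_n,q_n)\to\theta$.*

*Proof* Fix a sensor. Apply Lemmas 3 and 6 with $t=T_n$, $\tau=1$, $d=d_n$ and the constant weights $w_j$. Since $T_n\ge n$, their conclusions hold almost surely for all large $n$. Put $\chi_n=Cd_n\sqrt{\log T_n}=O(\log T_n)$.

Consider any $(p,q)\in\mathcal I_n$ with $\theta\in L(p,q)$, and let $\delta=\hat\theta_n-\theta$. From $Y_n=G_n\theta+H_n$ we obtain $(I+G_n)\delta=H_n-\theta$. Therefore
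$$|\delta|^2+\|f^\delta\|_w^2\le\chi_n\|f^\delta\|_w+|\theta||\delta| ,$$
which implies $\|f^\delta\|^2_w\le\chi_n^2+|\theta|^2$. By Lemma 3, for large $n$ and uniformly in $(p,q)$,
$$\delta^T\Pi\delta\le T_n^{-3/4}\|f^\delta\|_w^2\le T_n^{-1/2}.\tag{13}$$

Suppose that $l=l_n(p,q)$ exists. Using $Y_l=G_l\theta+H_l$ and $\Gamma_lG_lP=P-\Gamma_l$, we find
$$\check\theta_n-\theta=(I-\Gamma_lG_l)(I-P)\delta-\Gamma_l\theta+\Gamma_lH_l .$$
Since $I-P=(\Pi^\dagger)^{1/2}\Pi^{1/2}$, inequalities (5) and (13) bound the first term by $T_n^{-1/8}$.

For fixed $(p,q)$, every fixed $l$ with $(p,q)\in\mathcal I_l$ eventually satisfies (5). Hence $l_n(p,q)\to\infty$. It follows that $\rho_n(p,q)\to0$, and that the finitely many exceptional triples of Lemma 7 are eventually never used. So, for all large $n$,
$$|\check\theta_n(p,q)-\theta|\le\rho_n(p,q)\quad\text{for every }(p,q)\in\mathcal I_n\text{ with }\theta\in L(p,q).\tag{14}$$

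By (14), $(\bar p,\bar q)$ is eventually admissible. Only finitely many other pairs have $p+q\le\bar p+\bar q$, and each of them has $\theta\notin L(p,q)$. For such a pair, take $p'=\max(p,\bar p)$ and $q'=\max(q,\bar q)$. Then $\rho_n(p',q')\to0$, whereas (14) gives
$$\operatorname{dist}(\check\theta_n(p',q'),L(p,q))\to\operatorname{dist}(\theta,L(p,q))>0 .$$
The pair is therefore eventually inadmissible. This proves the first assertion, and (14) then gives the second. □

In the converse, an estimator may use the inputs and outputs of all sensors, and it may know the controllers and references.

**Theorem 9** *Let the inputs have the form (3), and suppose that Assumption 3 fails. Then no order estimator is consistent in probability for all $\theta$ with order in $\mathcal I$.*

*Consequently, suppose that Assumption 1 holds and that every sensor satisfies (a) or (b) of Assumption 2. Then Assumption 3 is necessary and sufficient for an order estimator consistent for all such $\theta$ to exist, and Algorithm 1 is strongly consistent whenever one exists.*

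*Proof* By Lemma 4, there is a nonzero silent $\delta=(\alpha,\beta)$ with order in $\mathcal I$. Replacing $\theta$ by $\theta+\delta$ changes $c_j$ by $-z\pi_j^\delta=0$. By (4), its only effect on the observations is to replace $v_j$ by $v_j+S\beta(S)r_j$.

Since $\beta(S)r_j\in L^2(0,\infty)$, the Cameron–Martin theorem shows that the two laws of the entire record are equivalent. An estimator that converges in probability under one law has the same limit under the other. But the plants $0$ and $\delta$ have different orders. The last assertion follows from Theorem 8. □

We finally return to the algorithm of [1], with $\mathcal I=\{p\le U_p,\ q\le U_q\}$ and $t_0=0$. At time $t_n$, sensor $i$ uses the weights $w_j(x)=(\mathcal A^{n-k})_{ij}$ for $x\in[t_k,t_{k+1})$, and the loss
$$J_n(\vartheta)=\sum_j\int_0^{t_n}w_j\big[(f_j^\vartheta)^2dx-2f_j^\vartheta\,dy_j\big].$$
This is the loss of [1] with a formal term independent of $\vartheta$ removed. The diffusion least squares estimate $\theta_{n,i}(p,q)$ minimizes $J_n+D_n$ over $L(p,q)$, where
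$$D_n(\vartheta)=\sum_j(\mathcal A^n)_{ij}(\vartheta-\theta_{0,j})^TP_{0,j}^{-1}(\vartheta-\theta_{0,j})$$
comes from the initial estimates and positive definite initial matrices. The order estimate minimizes $J_n(\theta_{n,i}(p,q))+(p+q)\xi(t_n)$.

**Theorem 10** *Let Assumption 1 hold, and let $n/C\le t_n\le Cn$. Let $\mathcal N_0$ be a set of sensors that by itself satisfies Assumption 2. The other inputs may be arbitrary adapted, locally square integrable processes. Put*
$$R_0(t)=t+\sum_{j\notin\mathcal N_0}\int_0^t|\phi_j(x;U_p,U_q)|^2dx .$$
*Suppose that $\xi>0$ and that, almost surely,*
$$\frac{\log R_0(t_n)}{\xi(t_n)}\to0,\qquad\frac{\xi(t_n)}{\lambda_{\min}(t_{n-m+1};p,q)}\to0\quad\text{for }(p,q)\in\{(\bar p,U_q),(U_p,\bar q)\}.$$
*Then, almost surely, the order estimate of [1] equals $(\bar p,\bar q)$ at every sensor for all large $n$, and*
$$|\theta_{n,i}(\bar p,\bar q)-\theta|^2=O\Big(\frac{\log R_0(t_n)}{\lambda_{\min}(t_{n-m+1};\bar p,\bar q)}\Big)\to0 .$$

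*Proof* The weights are at least $w_*$ on $[0,t_{n-m+1})$, and this interval contains $[0,\tau t_n]$ for a fixed $\tau>0$ and large $n$. Apply Lemma 6 to $\mathcal N_0$. Apply Lemma 1 with $\varepsilon=n^{-2}$ to every other sensor. Almost surely, for large $n$ and all $\delta\in L(U_p,U_q)$,
$$|H(\delta)|\le\chi_n(\|f^\delta\|_w+|\delta|),\qquad1\le\chi_n^2=O(\log R_0(t_n))=o(\xi(t_n)).$$
For a candidate $(p,q)$, let $\delta=\theta_{n,i}(p,q)-\theta$ and
$$\Delta_n(p,q)=J_n(\theta+\delta)-J_n(\theta)=\|f^\delta\|_w^2-2H(\delta).$$

First suppose that $\theta\in L(p,q)$. Minimality gives $\Delta_n+D_n(\theta+\delta)\le D_n(\theta)=O(1)$. Also $D_n(\theta+\delta)\ge|\delta|^2/C-C$. Hence $\|f^\delta\|_w^2+|\delta|^2=O(\chi_n^2)$, and so $|\Delta_n(p,q)|=O(\chi_n^2)$. The penalty therefore eventually excludes every such pair other than $(\bar p,\bar q)$. The stated rate follows from $\|f^\delta\|_w^2\ge w_*\lambda_{\min}|\delta|^2$.

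Now suppose that $\theta\notin L(p,q)$. Then $|\delta|$ is bounded away from zero, and $\delta$ lies in $L(\bar p,U_q)$ or $L(U_p,\bar q)$. Hence $\|f^\delta\|_w^2/\xi(t_n)\to\infty$, and eventually $|\delta|\le\|f^\delta\|_w$. This gives
$$\Delta_n(p,q)\ge\tfrac12\|f^\delta\|_w^2-8\chi_n^2 ,$$
so $\Delta_n(p,q)/\xi(t_n)\to\infty$. Such a pair is also eventually excluded. □

**Remark 3** For $\mathcal N_0=\emptyset$, this is the condition of [1], apart from the term $t$ in $R_0$ and the restriction on the instants. If $\mathcal N_0$ contains all sensors, then $R_0(t)=t$, however fast the signals grow, and the controllers need not be known. If in addition two controllers differ, Remark 2 shows that $\xi(t)=\sqrt t$ works.

## 4 Examples

The following examples are analytical. The first two satisfy the hypotheses of Theorem 8 but violate (1) for every $\xi$.

**Example 1** Let $dy_i=Sy_i\,dt+dv_i$, which has order $(2,0)$. The process $y_i-Sy_i$ is a stable Ornstein–Uhlenbeck process, so $\lambda_{\min}(t;2,U_q)=O(t)$. On the other hand, $e^{-t}(y_i+Sy_i)$ has a nonzero limit almost surely, so $\log R(t)\ge t$ for large $t$. Thus (1) fails for every input and every network. In open loop, with $r_1\equiv1$ and all other references zero, Theorem 8 applies without an order bound.

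**Example 2** Take any plant in open loop, with $r_1(t)=((t+2)\log(t+2))^{-1/2}$ and all other references zero. By Karamata's theorem, $S^kr_1(t)\sim C_kt^kr_1(t)$ with $C_k>0$. Hence $\beta(S)r_1\notin L^2(0,\infty)$ for every $\beta\ne0$, and Theorem 8 applies.

However, $\lambda_{\min}(t;p,q)\le\int_0^tr_1^2=O(\log\log t)$ for $q\ge1$. If $U_p\ge1$, Lemma 3 gives $R(t)\ge t/C$. So (1) fails whenever $U_p,U_q\ge1$.

**Example 3** The condition on explosive loops cannot be dropped. Take one sensor in open loop, with $u(t)=e^t$. For $\deg\beta=k\ge1$, the function $\beta(S)u$ is a multiple of $e^t$ plus a nonzero polynomial of degree $k-1$. For constant $\beta\neq0$ it equals $\beta e^t$. So Assumption 3 holds for all orders.

Consider the plants
$$\text{(I)}\quad dy=y\,dt+dv,\qquad\qquad\text{(II)}\quad dy=(-y+b_1e^t)\,dt+dv .$$
Their orders are $(1,0)$ and, for $b_1\ne0$, $(1,1)$. For $s\le t$, the output covariance of (I) is $e^t\sinh s$. In (II), draw $b_1$ from $N(0,2)$ independently of $v$. The output is then centered Gaussian with covariance
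$$2\sinh s\sinh t+e^{-t}\sinh s=e^t\sinh s .$$
Thus the law of (I) is exactly a mixture of the laws of (II). By dominated convergence, an order estimator that is consistent in probability for all plants (II) converges to $(1,1)$ under (I).

This mechanism is related to the repeated explosive roots studied in [13, 15]. Adding a second open-loop sensor, even one with zero input, restores Assumption 2. By Theorem 8, the two sensors together identify the order and parameters of every plant.

## 5 Concluding remarks

For continuous-time ARX networks with linear time-invariant feedback that satisfy Assumptions 1 and 2, divergence of the information suffices for strongly consistent estimation of the order and the parameters. It is also necessary for consistency over all plants. No order bound, excitation rate or stability condition is needed. Cooperation has an effect beyond pooling excitation: a second sensor can remove an ambiguity between a stable and an unstable pole that no single-sensor method can resolve.

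Algorithm 1 stores local records and past fused statistics, and we have proved no convergence rate for it. Natural next questions are whether a recursive version exists, whether the controllers can be unknown in Theorem 8, and which exponentially growing references still allow identification of an explosive loop without a partner.
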